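# Optimal rates for the shape of symmetric step kernels of stable moving average random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $\alpha$-stable moving average random field with $\alpha\in(1,2]$ and constant skewness is observed at the $N$ points of a cube in $\mathbb Z^d$, $d\ge2$. Its kernel is a non-zero symmetric step function on a block of $n^d$ unit cubes, $n\geq 2$. We construct an estimator that is strongly consistent, up to sign, for every such kernel. For almost every kernel whose transfer function has a zero, it recovers the kernel up to a scalar factor at the rate $N^{-1/\alpha-1/(2d)}$. For even $n$, this covers almost every kernel. If there is no zero, the rate is $N^{-1/\alpha}$. Both rates are locally minimax.

*Keywords:* Random field, moving average, stable distribution, minimax rate, spectral zeros, Huber loss

*2020 MSC:* 62M40, 60G52, 60G60

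## 1. Introduction

Fix $1<\alpha\le2$ and integers $d,n\ge2$. Consider the random field

$$X(t)=\int_{\mathbb R^d}f(t-x)\,M(dx),\qquad t\in\mathbb R^d,\tag{1}$$

driven by an $\alpha$-stable random measure $M$ with Lebesgue control measure and unknown constant skewness intensity $\beta\in[-1,1]$, in the sense of Samorodnitsky and Taqqu (1994). The unknown kernel $f$ is symmetric, vanishes outside a centred cube of side $n$, and is constant on each of the $n^d$ unit subcubes. We observe $X$ on $\{1,\dots,m\}^d$ and put $N=m^d$.

Karcher and Spodarev (2011) recover the step heights recursively from the covariation function. Their Theorem 1 gives strong consistency, but no rate. It requires covariation estimators with a known rate, which they provide for symmetric $M$. Kampf et al. (2021) prove weak consistency for continuous kernels of positive type under high-frequency sampling.

Sharp rates are known for time series. The coefficients of stable ARMA models without unit roots can be estimated at the rate $N^{-1/\alpha}$, see Davis (1996), Andrews et al. (2009) and Wu (2011). The Gaussian likelihood estimates a moving average unit root at the rate $N^{-1}$, see Davis and Dunsmuir (1996) and, for stable noise, Davis and Mikosch (1998). A single unit root does not accelerate the whole coefficient vector of a higher order model (Davis and Song, 2011). For an autoregressive unit root, M-estimators reach the exponent $1/\alpha+1/2$ (Knight, 1989).

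We determine the optimal rate for the *shape* of $f$, that is, for $f$ up to a scalar factor, at almost every kernel of the class above. By symmetry, the transfer function of the step heights is real. Generically, it either has no zeros or vanishes on a hypersurface that determines the entire shape. In the first case the optimal rate is $N^{-1/\alpha}$. In the second case it is

$$N^{-1/\alpha-1/(2d)}.$$

In the plane, this is $N^{-3/4}$ for Gaussian fields and faster than $N^{-1}$ for $\alpha<4/3$. The remaining scalar factor has the optimal rate $N^{-1/2}$. One estimator attains all these rates and is strongly consistent, up to sign, for every non-zero kernel and every $\beta$ (Theorem 1). Theorem 2 gives the lower bounds. To our knowledge, the accelerated rate and its lower bound are new.

The use of zero sets and of generic irreducibility to identify multidimensional filters goes back to Hayes and McClellan (1982) and Lane and Bates (1987). The statistical obstacle is that the inverse filter is not square summable, so that about $m^{d-1}$ unobserved boundary values affect the whole window. For $\alpha<2$, we remove them by a Huber fit and read off the kernel at the largest innovation. The location of that innovation is nearly independent of the remaining noise. Bounds on spatial averages therefore suffice to obtain the exact rate.

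## 2. Estimation of the kernel function

Let $K=\{0,\dots,n-1\}^d$, let $\bar k=\frac{n-1}2(1,\dots,1)$ be its centre, and put $\mathcal S=\{a\in\mathbb R^K:a_k=a_{2\bar k-k}\}$. The kernel is

$$f=\sum_{k\in K}a_k\mathbb 1_{k-\bar k+[-1/2,1/2)^d},\qquad a\in\mathcal S\setminus\{0\}.$$

On the lattice, (1) becomes $X(t)=\sum_ka_kW_{t-k}$ with independent $W_j\sim S_\alpha(1,\beta,0)$. The pairs $(a,\beta)$ and $(-a,-\beta)$ give the same law, so the sign of $a$ cannot be identified. We compare shapes by

$$\delta(a,b)=\min_\pm\Big\|\frac a{\|a\|}\pm\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|a\|}.$$

Here $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_p$ will denote the $\ell^p$ norm. Vectors are extended by zero to $\mathbb Z^d$, the $e_j$ are unit vectors, and distances between sites refer to the maximum norm. We write $b^\perp$ for the orthogonal complement of $b$ in $\mathcal S$. An integral without a domain or differential is the average over $[-\pi,\pi]^d$.

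The *transfer function* of $a\in\mathcal S$ is

$$\tilde a(\omega)=\sum_{k\in K}a_ke^{i\langle k-\bar k,\omega\rangle}=\sum_{k\in K}a_k\cos\langle k-\bar k,\omega\rangle,\qquad\omega\in\mathbb R^d.$$

It is $2\pi$-periodic in each variable for odd $n$ and antiperiodic for even $n$. We call $a$

* *regular* if $\tilde a^2+\|\nabla\tilde a\|^2>0$ everywhere;
* *definite*, and write $a\in\mathcal D$, if $\tilde a$ has no zero;
* *rigid*, and write $a\in\mathcal G$, if $a$ is regular and the only $q\in\mathcal S$ with $\tilde q=0$ on $\{\tilde a=0\}$ are the multiples of $a$.

**Proposition 1.** *The sets $\mathcal D$ and $\mathcal G$ are disjoint open cones whose union has full Lebesgue measure in $\mathcal S$. The set $\mathcal G$ is never empty, and $\mathcal D$ is empty if and only if $n$ is even.*

*Proof.* The sets are disjoint because $\dim\mathcal S\ge2$. Regularity and definiteness are open conditions. Suppose that regular, non-rigid $a_i$ converge to a regular $a$. Choose unit vectors $q_i\in a_i^\perp$ with $\tilde q_i=0$ on $\{\tilde a_i=0\}$. Every zero of $\tilde a$ is a limit of zeros of $\tilde a_i$, so a limit point of $(q_i)$ shows that $a$ is not rigid. Hence $\mathcal G$ is open.

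Next we show that almost every $a$ is regular. A common zero $\omega$ of all $\tilde q$, $q\in\mathcal S$, satisfies $\cos\langle k-\bar k,\omega\rangle=0$ for all $k\in K$ and so lies in $\pi\mathbb Z^d$. At each such point the linear map $a\mapsto\nabla\tilde a(\omega)$ is non-zero, as $\tilde a=2\cos\langle\bar k,\cdot\rangle$ shows. Away from these points, $(a,\omega)\mapsto\tilde a(\omega)$ is a submersion, and the parametric form of Sard's theorem applies.

Put $p_a(z)=\sum_ka_kz^k$. Let $\mathcal P_\nu$ be the space of complex polynomials of multidegree at most $\nu$. For $\nu\in K\setminus\{0,2\bar k\}$, the set of products $\mathcal P_\nu\mathcal P_{2\bar k-\nu}$ is Zariski closed, being the cone over the image of a projective variety. A polynomial in $\mathcal P_{2\bar k}$ avoids all these sets exactly when it is irreducible and has multidegree $2\bar k$. By Eisenstein's criterion, one such polynomial is

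$$z_1^{n-1}(u^{n-1}+2)+2u^{n-1}+1,\qquad u=z_2\cdots z_d,$$

and its coefficient vector belongs to $\mathcal S$. Thus $p_a$ is irreducible of multidegree $2\bar k$ for almost every $a\in\mathcal S$.

Let such an $a$ be regular and not definite, and let $\tilde q=0$ on $\{\tilde a=0\}$. Near a real zero, the complex zero set of $\tilde a$ is the graph of a holomorphic function that is real for real arguments. By the identity theorem, $\tilde q$ vanishes on this graph. So $p_q$ vanishes on a non-empty open part of the irreducible hypersurface $\{p_a=0\}$, and $p_a$ divides $p_q$. Comparing degrees gives $q\in\mathbb Ra$, that is, $a\in\mathcal G$.

Finally, the kernels for which $\tilde a$ changes sign form a non-empty open set, so $\mathcal G\neq\emptyset$. For even $n$, antiperiodicity forces a zero. For odd $n$, we have $e_{\bar k}\in\mathcal D$. □

### 2.1. The algorithm

We first remove the skewness. Put $m'=\lfloor(m-n)/2\rfloor$, $\Lambda=\{1,\dots,m'\}^d$ and

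$$Y(t)=X(t)-X\big(t+(m'+n,0,\dots,0)\big),\qquad t\in\Lambda.$$

For $b\in\mathcal S$ define $T_b:\mathbb R^{\Lambda-K}\to\mathbb R^\Lambda$ by $(T_bz)_t=\sum_kb_kz_{t-k}$. Then

$$Y=T_\theta Z,\qquad\theta=a/\|a\|,\tag{2}$$

where the $Z_j$, $j\in\Lambda-K$, are independent and symmetric $\alpha$-stable with scale $2^{1/\alpha}\|a\|$.

For $b\ne0$ the adjoint $T_b^*$ is injective, since it acts as multiplication by a non-zero Laurent polynomial. So $T_b$ has the right inverse $T_b^+=T_b^*(T_bT_b^*)^{-1}$. Let $I$ be the set of sites at distance more than $m'/4$ from $\mathbb Z^d\setminus\Lambda$. Its cardinality $|I|$ is of order $N$.

We also need a filter concentrated near the zeros of $\tilde b$. For odd $L$, the function $\Phi_L(x)=\sin^2(L\arcsin x)/(Lx^2)$ is a polynomial of degree $L-1$ in $x^2$. Put

$$G=\Phi_L\big(\tilde b/\|b\|_1\big),\qquad\chi_L=(1+L^2\tilde b^2)^{-1}.$$

Then $G$ is a trigonometric polynomial of degree at most $(n-1)(L-1)$ in each variable. On $[-1,1]$ we have $\Phi_L(x)\le\min\{L,1/(Lx^2)\}$, and $\Phi_L(x)\ge4L/\pi^2$ for $|x|\le1/L$. Hence, locally uniformly in $b\neq0$,

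$$0\le G\le CL\chi_L,\qquad L|\tilde b|\le\chi_L^{-1/2},\qquad G\ge cL\ \text{ on }\{|\tilde b|\le\|b\|_1/L\}.\tag{3}$$

For a trigonometric polynomial $H$, we write $H\star x$ for the convolution of $x$ with the coefficients of $H$.

**Step 1 (pilot estimate).** Let $\alpha<2$. A large innovation leaves a multiple of the kernel in the data, cf. Davis and Resnick (1985). Define the symmetrized patches $Q_t\in\mathcal S$ by

$$Q_t(k)=\tfrac12\big(Y(t+k)+Y(t+2\bar k-k)\big).$$

Call $t\in I$ a *peak* if $\|Q_t\|\ge\|Q_s\|$ for all $s$ at distance less than $n$ from $t$. Let $\hat\tau$ be a peak with maximal $\|Q_t\|$, and set $\check q=Q_{\hat\tau}$. Let $b$ be a point nearest to $\check q/\|\check q\|$ in the lattice $\mathcal S\cap2^{-\lfloor\log_2\|\check q\|\rfloor}\mathbb Z^K$.

For $\alpha=2$, let $\check q$ minimize

$$\sum_{h\in K-K}\Big(\frac1{2|I|}\sum_{t\in I}X(t)X(t+h)-\sum_kq_kq_{k+h}\Big)^2$$

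over $q\in\mathcal S$, and let $b$ be a point nearest to $\check q$ in $\mathcal S\cap N^{-1/2}\mathbb Z^K$.

In both cases, the rounding is Le Cam's discretization device, see van der Vaart (1998, Section 5.7).

**Step 2 (correction).** If $b\in\mathcal D$, put $\hat q=\check q$. Otherwise proceed as follows.

For $\alpha<2$, let $\rho$ be the Huber loss, given by $\rho(0)=0$ and $\rho'(x)=\varphi(x)=\max\{-1,\min\{x,1\}\}$. Put

$$F_b(x)=\min\Big\{\sum_j\rho(z_j):T_bz=x\Big\},\qquad x\in\mathbb R^\Lambda.$$

Write $q^t=(q_{s-t})_{s\in\Lambda}$ for the copy of $q$ placed at $t$, and take

$$\hat q\in\operatorname{argmin}\big\{F_b(Y-q^{\hat\tau}):q\in\check q+b^\perp,\ \|q-\check q\|\le\log N\big\}.\tag{4}$$

For $\alpha=2$, let $L$ be the largest odd integer not exceeding $m/(10n)$. For $\xi,u\in b^\perp$ put

$$S(\xi)=\frac1{2|I|}\sum_{t\in I}(G\star X)(t)\,\big((G\tilde b\tilde\xi)\star X\big)(t)-\int G^2\tilde b^3\tilde\xi,\qquad\langle u,\xi\rangle_b=2\int G^2\tilde b^2\tilde u\tilde\xi.$$

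Let $\hat u\in b^\perp$ solve $\langle\hat u,\xi\rangle_b=S(\xi)$ for all $\xi\in b^\perp$. Put $\hat q=b+\hat u$ if $\|\hat u\|\le N^{-1/2}\log N$, and $\hat q=\check q$ otherwise.

**Step 3 (scale).** Put

$$\hat\sigma=\Big(-\log\Big|\frac1N\sum_{t\in\{1,\dots,m\}^d}e^{iX(t)}\Big|\Big)^{1/\alpha},\qquad\hat a=\hat\sigma\,\frac{\hat q}{\|\hat q\|_\alpha}.$$

Ties are broken measurably. If a quantity above is undefined, $\hat a$ is a fixed non-zero vector.

### 2.2. Consistency and rate of convergence

**Theorem 1.** *Let $d,n\ge2$, $1<\alpha\le2$ and $\beta\in[-1,1]$. As $m\to\infty$, the following holds.*

*(a) For every $a\in\mathcal S\setminus\{0\}$, we have $\min_\pm\|\hat a\pm a\|\to0$ almost surely, and*

$$\delta(\hat a,a)=O_P(N^{-1/\alpha}\log N),\qquad\hat\sigma-\|a\|_\alpha=O_P(N^{-1/2}).$$

*(b) Uniformly for $a$ in compact subsets of $\mathcal G$,*

$$\delta(\hat a,a)=O_P\big(N^{-1/\alpha-1/(2d)}\big).$$

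*(c) Uniformly for $a$ in compact subsets of $\mathcal D$, we have $\delta(\hat a,a)=O_P(N^{-1/\alpha})$.*

The proof uses Lemmas 1 and 3, which are proved independently in Section 2.3. Constants $c,C>0$ and $O_P$ bounds are uniform on the compact set of kernels under consideration.

*Proof.* The variables $e^{iX(t)}$ are bounded and finitely dependent, and $|\mathbb Ee^{iX(t)}|=\exp(-\|a\|_\alpha^\alpha)$. Their average has variance $O(m^{-d})$, which is summable in $m$. So $\hat\sigma$ is strongly consistent and has the rate $N^{-1/2}$. It remains to study $\delta(\hat q,a)$.

*The pilot for $\alpha<2$.* Let $\tau$ maximize $|Z_j|$ over $j\in I$. Call a site $j$ large if $|Z_j|>h_N:=N^{0.8/\alpha}$. Let $\Omega_m$ be the event that $|Z_\tau|\ge N^{0.9/\alpha}$ and that no two large sites are within distance $4n$. Since $\mathbb P(|Z_j|>x)\sim cx^{-\alpha}$, we have $\mathbb P(\Omega_m^c)\le CN^{-3/5}$. This is summable in $m$ because $d\geq2$.

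We have $Q_t=\sum_jZ_j\theta^{[t-j]}$, where $\theta^{[s]}$ is the orthogonal projection of $(\theta_{k+s})_{k\in K}$ onto $\mathcal S$. Clearly $\theta^{[0]}=\theta$, and $\theta^{[s]}=0$ for $\|s\|_\infty\ge n$. If $\|\theta^{[s]}\|=1$, then $\theta$ is symmetric about both $\bar k$ and $\bar k+s$. It is then $2s$-periodic, which forces $s=0$. By compactness, $\|\theta^{[s]}\|\le1-c$ for all $s\ne0$.

On $\Omega_m$, if $j$ is large and $t$ is within distance $2n$ of $j$, then

$$Q_t=Z_j\theta^{[t-j]}+O(h_N).$$

For large $m$, it follows that $\tau$ is a peak and that $\|Q_{\hat\tau}\|\ge|Z_\tau|-Ch_N$. Hence there is a large site $j$ at distance less than $n$ from $\hat\tau$ with $|Z_j|\ge|Z_\tau|-Ch_N$. The peak property $\|Q_{\hat\tau}\|\ge\|Q_j\|$ forces $j=\hat\tau$. Thus, on $\Omega_m$,

$$\check q=Z_{\hat\tau}\theta+O(h_N),\qquad|Z_{\hat\tau}|\ge|Z_\tau|-Ch_N.\tag{5}$$

As $\|\hat q-\check q\|\le\log N$, the Borel–Cantelli lemma gives strong consistency. The two largest values of $|I|^{-1/\alpha}|Z_j|/\|a\|$, $j\in I$, converge jointly in law to almost surely distinct positive limits. So (5) also gives $\mathbb P(\hat\tau=\tau)\to1$.

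*Separating the location from the noise.* Let $Z'$ arise from $Z$ by replacing $Z_\tau$ with an independent copy $Z^*$ of a single innovation. Let $\tau^\circ$ be uniform on $I$ and independent of $Z$. With $\bar F(x)=\mathbb P(|Z^*|>x)$, the law of $(\tau,Z')$ has the density

$$(t,z)\mapsto|I|\,\bar F\Big(\max_{j\in I\setminus\{t\}}|z_j|\Big)$$

with respect to the law of $(\tau^\circ,Z)$. Under the latter law, this density is distributed as $|I|$ times the minimum of $|I|-1$ independent uniform variables. Its second moment is therefore at most $2$. By the Cauchy–Schwarz inequality,

$$\mathbb P\big((\tau,Z')\in\mathcal E\big)\le\sqrt{2\,\mathbb P\big((\tau^\circ,Z)\in\mathcal E\big)}\qquad\text{for all Borel sets }\mathcal E.\tag{6}$$

*The rates for $\alpha<2$.* Put $\zeta=Z_\tau-Z^*$ and $Y'=T_\theta Z'$. On $\{\hat\tau=\tau\}$,

$$Y=Y'+\zeta\theta^\tau,\qquad\check q=\zeta\theta+Q',$$

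where $Q'$ is the symmetrized patch of $Y'$ at $\tau$. By (6), $Q'=O_P(1)$. Both $|\zeta|N^{-1/\alpha}$ and its reciprocal are $O_P(1)$. This gives $\delta(\check q,a)=O_P(N^{-1/\alpha})$ and, since $\|\hat q-\check q\|\le\log N$, the rate in (a).

It also shows that, with probability arbitrarily close to one, $b$ belongs to a deterministic set $\mathcal B_m$ of bounded cardinality whose points lie within $C_1N^{-1/\alpha}$ of $\pm\theta$. Since $\mathcal D$ is an open cone, (c) follows.

Let $a\in\mathcal G$. Then $\mathcal B_m\subset\mathcal G$ for large $m$, so $\hat q$ is given by (4). As $\hat q-\check q\in b^\perp$, we can write

$$\hat q=\zeta\theta+sb-\xi,\qquad\xi\in b^\perp,\qquad s=\langle Q',b\rangle/\|b\|^2=O_P(1).$$

With probability tending to one, $\zeta\theta+sb$ is admissible in (4). Since $b^\tau=T_be_\tau$ and $\rho$ is 1-Lipschitz, subtracting $sb^\tau$ from the argument changes $F_b$ by at most $|s|$. The minimality of $\hat q$ therefore implies

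$$F_b(Y'+\xi^\tau)-F_b(Y')\le2|s|.$$

Apply Lemma 3 to each point of $\mathcal B_m$, and transfer its conclusion to $(\tau,Z')$ by (6). With probability arbitrarily close to one, this gives $\sqrt m\|\xi\|\le\max\{R,2|s|\}$ for a constant $R$. Hence $\xi=O_P(m^{-1/2})$ and

$$\hat q=(\zeta\pm s)\theta+s(b\mp\theta)-\xi=(\zeta\pm s)\theta+O_P(m^{-1/2}).$$

So $\delta(\hat q,a)=O_P(N^{-1/\alpha}m^{-1/2})$, which is (b).

*The pilot for $\alpha=2$.* A product of non-zero transfer functions is non-zero. By compactness and homogeneity,

$$\int(\tilde q^2-\tilde a^2)^2\ge c\|q-a\|^2\|q+a\|^2\ge c\|a\|^2\min_\pm\|q\pm a\|^2.$$

The Fourier coefficients of $\tilde q^2$ are $\sum_kq_kq_{k+h}$. The empirical quantities in Step 1 are unbiased for those of $\tilde a^2$ and have variance $O(1/N)$. Thus $\mathbb E\min_\pm\|\check q\pm a\|^2\le C/N$. Together with $\|\hat q-\check q\|\le CN^{-1/2}\log N$, this proves (a) and (c).

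*The correction for $\alpha=2$.* By discretization, it suffices to treat a deterministic $b$ with $\|a-b\|\le C_1N^{-1/2}$, after replacing $a$ by $-a$ if necessary. Write $u=a-b=sb+u_\perp$ with $u_\perp\in b^\perp$. For a unit vector $\xi\in b^\perp$,

$$\mathbb ES(\xi)=\int G^2\tilde b\tilde\xi(\tilde a^2-\tilde b^2)=\langle u_\perp,\xi\rangle_b+2s\int G^2\tilde b^3\tilde\xi+\int G^2\tilde b\tilde\xi\tilde u^2.\tag{7}$$

By (3) and Lemma 1(a), $\int G^2|\tilde b|^3\le CL^{-1}\int\chi_L^{1/2}\le CL^{-3/2}$.

For the last term of (7), put

$$\Psi(x)=-\int_{|x|}^{\|b\|_1}\Phi_L(y/\|b\|_1)^2\,y\,dy,\qquad h=\frac{\tilde\xi\tilde u^2}{\tilde b^2+\|\nabla\tilde b\|^2}.$$

Then $\Psi'(\tilde b)=G^2\tilde b$ and $|\Psi(\tilde b)|\le C\chi_L$. Both $\Psi(\tilde b)$ and $h\nabla\tilde b$ are periodic, so integration by parts gives

$$\int G^2\tilde b\tilde\xi\tilde u^2=\int G^2\tilde b^3h-\int\Psi(\tilde b)\operatorname{div}(h\nabla\tilde b)=O(\|u\|^2/L).$$

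Hence $\mathbb ES(\xi)=\langle u_\perp,\xi\rangle_b+O(N^{-1/2}L^{-3/2})$.

Since $N\ge L^2$, we have $\tilde a^2\le CL^{-2}\chi_L^{-1}$. The spectral densities of the two filtered fields in $S(\xi)$ therefore satisfy

$$f_1=2G^2\tilde a^2\le C\chi_L,\qquad f_2=\tilde b^2\tilde\xi^2f_1\le CL^{-2}.$$

Let $\Sigma_1,\Sigma_2,\Sigma_{12}$ be their covariance and cross-covariance matrices on $I$. The Gaussian fourth moment formula yields

$$4|I|^2\operatorname{Var}S(\xi)=\operatorname{tr}(\Sigma_1\Sigma_2)+\operatorname{tr}(\Sigma_{12}^2)\le|I|\sup f_2\int f_1+|I|\int f_1f_2\le C|I|L^{-3}.$$

So $\langle\hat u-u_\perp,\xi\rangle_b=O_P(N^{-1/2}L^{-3/2})$ for each $\xi$ in an orthonormal basis of $b^\perp$. Lemma 1(c) now gives $\hat u-u_\perp=O_P((NL)^{-1/2})$. In particular, $\hat q=b+\hat u$ with probability tending to one. Since $a/(1+s)=b+u_\perp+O(1/N)$ and $L$ is of order $m$, (b) follows. □

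**Remark 1.** For $a\in\mathcal G$, every ratio $a_k/a_{k'}$ with $a_{k'}\ne0$ is estimated at the rate in (b). For $\alpha<2$, part (a) gives $\min_\pm\|\hat a\pm a\|=O_P(N^{-1/2})$ for every non-zero kernel.

### 2.3. Auxiliary results

Part (b) of the first lemma rests on a lattice version of an inequality of Hörmander (1955) for operators with constant coefficients.

**Lemma 1.** *Let $b$ range over a compact set $\mathcal C$ of regular kernels.*

*(a) For all real $L\ge1$, we have $\int\chi_L\le C/L$.*

*(b) If $T_b$ is formed with any lattice cube of side $\ell$ in place of $\Lambda$, then $\|T_b^+\|\le C\ell$ and $\|T_b^+e_t\|^2\le C\ell$ for all $t$ in the cube. If $\mathcal C\subset\mathcal D$, then $\|T_b^+\|\le C$.*

*(c) If $\mathcal C\subset\mathcal G$, then for all large odd $L$ and all $\xi\in b^\perp$,*

$$\int G^2\tilde\xi^2\ge cL\|\xi\|^2,\qquad\int G^2\tilde b^2\tilde\xi^2\ge cL^{-1}\|\xi\|^2.$$

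*Proof.* (a) Locally in $(b,\omega)$, either $|\tilde b|$ or some $|\partial_i\tilde b|$ is bounded below. In the first case $\chi_L\le CL^{-2}$. In the second, substitute $\tilde b$ for $\omega_i$. Compactness gives the claim.

(b) We may take the cube $\{1,\dots,\ell\}^d$. For $w$ supported in it, put $H(\omega)=\sum_tw_te^{i\langle t,\omega\rangle}$. By Parseval's identity, $\|T_b^*w\|^2=\int|\tilde bH|^2$ and $\int|\partial_i(\tilde bH)|^2\le(\ell+n)^2\|T_b^*w\|^2$. Integrating the derivative $\partial_i$ of the periodic function $\tilde b\,(\partial_i\tilde b)|H|^2$, we obtain

$$\int(\partial_i\tilde b)^2|H|^2=\int\tilde b\,(\partial_i^2\tilde b)|H|^2+2\operatorname{Re}\int(\partial_i\tilde b)\,\overline H\,\partial_i(\tilde bH)\le C\ell\|w\|\|T_b^*w\|.$$

Also $\int\tilde b^2|H|^2\le C\|w\|\|T_b^*w\|$. Summing and using regularity gives $\|w\|\le C\ell\|T_b^*w\|$, that is, $\|T_b^+\|\le C\ell$. By (a),

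$$|w_t|^2\le\Big(\int|H|\Big)^2\le\int\chi_\ell\cdot\int(1+\ell^2\tilde b^2)|H|^2\le C\ell\|T_b^*w\|^2.$$

For $w=(T_bT_b^*)^{-1}e_t$ we have $w_t=\|T_b^*w\|^2=\|T_b^+e_t\|^2$, and the second bound follows. In the definite case, use $\|T_b^*w\|\ge\min|\tilde b|\,\|w\|$.

(c) By (3), it suffices to show that $L\int\mathbb 1_A\tilde\xi^2\ge c$ for unit vectors $\xi\in b^\perp$, where

$$A=\big\{1/(2L)\le|\tilde b|/\|b\|_1\le1/L\big\}.$$

Suppose that this quantity tends to zero along $L_i\to\infty$, $b_i\to b$, $\xi_i\to\xi$. By rigidity, $\tilde\xi(\omega_0)\ne0$ at some zero $\omega_0$ of $\tilde b$. On a small cube around $\omega_0$ and for large $i$, both $|\tilde\xi_i|$ and the modulus of one partial derivative of $\tilde b_i$ lie between positive constants. On each line in that coordinate direction which passes close enough to $\omega_0$, the function $\tilde b_i$ covers a fixed neighbourhood of $0$. The corresponding set $A$ thus meets the cube in measure at least $c/L_i$, a contradiction. □

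The next lemma controls a Huber fit over an arbitrary subspace, without any condition on leverages. Bounding a risk by the divergence of the fit is familiar for Gaussian noise, see Meyer and Woodroofe (2000). For derivatives of penalized M-estimators, see also Bellec and Shen (2022). We apply $\varphi$ to vectors coordinatewise.

**Lemma 2.** *Let $Z\in\mathbb R^J$ have independent symmetric $\alpha$-stable coordinates with common scale $\sigma$, where $\alpha>1$. Let $U\subset\mathbb R^J$ be a subspace, and let $v(x)$ be the Euclidean projection of $x$ onto $[-1,1]^J\cap U^\perp$. Then $v(x)=\varphi(z)$ for every minimizer $z$ of $\sum_j\rho(z_j)$ over $x+U$, and*

$$\mathbb E\|v(Z)-\varphi(Z)\|^2\le C\dim U.$$

*The constant depends only on $\alpha$ and $\sigma$, and is locally bounded in $\sigma>0$.*

*Proof.* A minimizer $z$ satisfies $\varphi(z)\in U^\perp$. Since $\varphi$ is the projection onto the cube, every $v'\in[-1,1]^J\cap U^\perp$ satisfies

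$$\langle x-\varphi(z),v'-\varphi(z)\rangle=\langle z-\varphi(z),v'-\varphi(z)\rangle\le0.$$

This proves the first claim.

For $\lambda>0$, let $u=u(x)$ minimize $\sum_j\rho(x_j-u_j)+\lambda\|u\|^2/2$ over $U$. Put $z=x-u$ and $v_\lambda=\varphi(z)$. The projection of $v_\lambda$ onto $U$ equals $\lambda u$. It tends to zero as $\lambda\to0$, because $\lambda\|u\|^2\le2\sum_j\rho(x_j)$. Moreover, $\langle x-v_\lambda,v'-v_\lambda\rangle\le-\lambda\|u\|^2\le0$ for $v'$ as above. Hence $v_\lambda\to v(x)$. By dominated convergence, it suffices to bound $S_\lambda=\mathbb E\|v_\lambda(Z)-\varphi(Z)\|^2$ uniformly in $\lambda$.

Let the columns of $O$ be an orthonormal basis of $U$, and let $D=\operatorname{diag}(\mathbb 1_{|z_j|<1})$. The map $u$ is bounded, continuous and piecewise affine, with linear parts $O(O^*DO+\lambda)^{-1}O^*D$. So the derivatives $h_j=\partial u_j/\partial x_j$ are the diagonal entries of $DO(O^*DO+\lambda)^{-1}O^*D$. This symmetric matrix has rank at most $\dim U$ and eigenvalues in $[0,1]$. Thus

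$$0\le h_j\le1,\qquad\sum_jh_j\le\dim U,\qquad h_j=0\ \text{ unless }|z_j|<1.$$

Since $\varphi$ is non-decreasing and 1-Lipschitz, and $\langle v_\lambda,u\rangle\ge0$,

$$S_\lambda\le\mathbb E\langle\varphi(Z)-v_\lambda,u\rangle\le\sum_j\mathbb E[\varphi(Z_j)u_j].$$

Fix all coordinates except the $j$th. Regard $u_j,z_j,h_j$ as functions of its value $y$, and let $\mathbb E_j$ denote integration against its density $p$. By symmetry, $A(y)=\int_y^\infty\varphi(s)p(s)\,ds$ satisfies $0\le A(y)\le\mathbb P(Z_j>|y|)$. Put $p_R=\min_{[-R,R]}p>0$. For $R\ge4$, integration by parts gives

$$\mathbb E_j[\varphi(Z_j)u_j]=\int_{\mathbb R}A(y)h_j(y)\,dy\le\frac{\mathbb E_jh_j}{p_R}+\mathbb E(|Z_j|-R)_+\,\mathbb 1\{h_j(y)>0\text{ for some }|y|>R\}.$$

Suppose that $h_j(y)>0$ for some $y>R$; the case $y<-R$ is symmetric. Both $u_j$ and $z_j$ are non-decreasing, and $z_j(y)<1$, so $u_j(4)\ge3$. If $u_j(0)\le2$, then $\int_0^4h_j(s)\,ds\ge1$. If $u_j(0)>2$, then $v_{\lambda,j}=-1$ on $[0,1]$. In both cases,

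$$\mathbb E_j\big[h_j+(\varphi(Z_j)-v_{\lambda,j})^2\big]\ge p_4.$$

Using this to bound the indicator and summing over $j$, we get

$$S_\lambda\le\frac{\dim U}{p_R}+\frac{\mathbb E(|Z_1|-R)_+}{p_4}\,(\dim U+S_\lambda).$$

As $\alpha>1$, we can choose $R$ so that the last fraction is at most $1/2$. □

The last lemma shows that, at a typical site, $F_b$ detects every perturbation in $b^\perp$ whose norm exceeds a constant times $m^{-1/2}$.

**Lemma 3.** *Let $1<\alpha<2$, let $a$ range over a compact subset of $\mathcal G$, and let $Y$ be as in (2). Let $b\in\mathcal S$ be deterministic with $\min_\pm\|b\pm\theta\|\le C_1N^{-1/\alpha}$. Let $t$ be uniform on $I$ and independent of $Z$. For each $\eta>0$ there are $R$ and $m_0$, uniform in $a$ and $b$, such that for $m\ge m_0$, with probability at least $1-\eta$,*

$$F_b(Y+\xi^t)-F_b(Y)\ge\sqrt m\,\|\xi\|\qquad\text{for all }\xi\in b^\perp\text{ with }\sqrt m\,\|\xi\|\ge R.$$

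*Proof.* Since $F_b=F_{-b}$, we may assume that $b$ is close to $\theta$. For large $m$, it lies in a fixed compact subset of $\mathcal G$. Write $T=T_b$ and $U=\ker T$, so that $\dim U=|\Lambda-K|-|\Lambda|\le CN/m$.

*Residuals.* We have $Y=T(Z+\Delta)$ with $\Delta=T^+T_{\theta-b}Z$. For deterministic vectors $x_j$ and an independent standard Gaussian vector $\gamma$,

$$\mathbb E\Big\|\sum_jZ_jx_j\Big\|=\sqrt{\pi/2}\;\mathbb E\Big|\sum_jZ_j\langle x_j,\gamma\rangle\Big|=C\,\mathbb E\Big(\sum_j|\langle x_j,\gamma\rangle|^\alpha\Big)^{1/\alpha}\le C\Big(\sum_j\|x_j\|^\alpha\Big)^{1/\alpha}.$$

By Lemma 1(b), the columns of $T^+T_{\theta-b}$ have norm at most $CN^{-1/\alpha}\sqrt m$. Hence $\mathbb E\|\Delta\|\le C\sqrt m\le C\sqrt{N/m}$, where we used $d\ge2$.

Let $z$ attain $F_b(Y)$, and put $v=\varphi(z)$. By Lemma 2, $v=v(Z+\Delta)$, which does not depend on $t$. Projections onto convex sets are 1-Lipschitz, so the same lemma yields

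$$\|v-\varphi(Z)\|^2=O_P(N/m).\tag{8}$$

As $v\in U^\perp$, we have $v=T^*w$ with $w=(T^+)^*v$. Put $g_j=1-|v_j|$. For real $y$,

$$\rho(z_j+y)-\rho(z_j)-v_jy\ge\rho(g_jy).$$

Indeed, both sides vanish at $0$. For $y>0$, the derivative on the left is at least $\min\{y,g_j\}\ge g_j\varphi(g_jy)$, and the case $y<0$ is analogous.

Now let $z+y$ attain $F_b(Y+\xi^t)$. Then $Ty=\xi^t$ and

$$F_b(Y+\xi^t)-F_b(Y)\ge\langle w,\xi^t\rangle+D,\qquad D=\sum_j\rho(g_jy_j).\tag{9}$$

*The linear term.* The $\varphi(Z_j)$ are independent, centred and bounded by one. By Lemma 1(b), $\mathbb E\|(T^+)^*\varphi(Z)\|^2\le\sum_{s\in\Lambda}\|T^+e_s\|^2\le CNm$. With (8) and $\|T^+\|\le Cm$, this gives $\|w\|^2=O_P(Nm)$. Averaging over $t$, we get $\max_{k\in K}|w_{t+k}|=O_P(\sqrt m)$. Therefore, simultaneously for all $\xi$,

$$|\langle w,\xi^t\rangle|\le O_P(1)\sqrt m\,\|\xi\|.\tag{10}$$

*The term $D$.* Take an odd $L\in[\varepsilon m,2\varepsilon m]$, where $0<\varepsilon<1/(40n)$ will be fixed below. Let $\Lambda_0$ consist of the sites at distance more than $nL$ from $\mathbb Z^d\setminus\Lambda$, and define

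$$\Gamma x=(G\star Tx)|_{\Lambda_0}.$$

This is the restriction of a convolution whose multiplier has modulus $G|\tilde b|$. By (3) and Lemma 1(a),

$$\|\Gamma\|\le C,\qquad\|\Gamma e_j\|^2\le C/L.\tag{11}$$

Products of vectors are taken coordinatewise. Splitting $gy$ into its entries of modulus at most one and the remaining entries, we obtain from (11)

$$\|\Gamma(gy)\|\le C\big(D^{1/2}+L^{-1/2}D\big).\tag{12}$$

We now bound $\|\Gamma(gy)\|$ from below. Lemma 1(b), applied to the cube $\{-m,\dots,m\}^d$, provides a vector $E$ with $\|E\|^2\le Cm$ and $b*E=e_0$ on that cube. Let $y^{(k)}$ be the restriction of $E_{\,\cdot-t-k}$ to $\Lambda-K$, and put $y^\circ=\sum_k\xi_ky^{(k)}$. Then $Ty^\circ=\xi^t$, so $y-y^\circ\in U$. Since $t\in I$, the support of $G\star\xi^t$ lies in $\Lambda_0$ for large $m$, and $\Gamma y^\circ=G\star\xi^t$.

Let $\Pi$ be the orthogonal projection onto $\{\Gamma(gu):u\in U\}$. It has rank at most $CN/m$ and does not depend on $t$. Put $g_j^\circ=1-|\varphi(Z_j)|$ and $\mu=\mathbb Eg_j^\circ\in[c,1]$. Then

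$$\|\Gamma(gy)\|\ge\|(\mathrm{Id}-\Pi)\Gamma(gy^\circ)\|\ge\mu\|G\star\xi^t\|-\|\Pi(G\star\xi^t)\|-\|\Gamma((g-\mu)y^\circ)\|.\tag{13}$$

By Lemma 1(c), the first term on the right is at least $c_0\sqrt L\|\xi\|$, with $c_0$ independent of $\varepsilon$.

For the second term, bound the squared Hilbert–Schmidt norm by the rank times the squared operator norm. For each $k\in K$, this gives

$$\mathbb E\big[\|\Pi(G\star e_{t+k})\|^2\,\big|\,Z\big]\le\frac{\operatorname{rank}\Pi\cdot\sup G^2}{|I|}\le C\varepsilon L.$$

By Markov's inequality, we can fix $\varepsilon=\varepsilon(\eta)$ so small that, with probability at least $1-\eta/2$, the second term is at most $c_0\sqrt L\|\xi\|/2$ for all $\xi$.

For the third term, the independence of the $g_j^\circ$ and (11) give

$$\mathbb E\|\Gamma((g^\circ-\mu)y^{(k)})\|^2\le CL^{-1}\|E\|^2\le C/\varepsilon.$$

Averaging over $t$ and using (8) gives

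$$\mathbb E\big[\|(g-g^\circ)y^{(k)}\|^2\,\big|\,Z\big]\le\frac{\|v-\varphi(Z)\|^2\|E\|^2}{|I|}=O_P(1).$$

So the third term is at most $O_P(1)\|\xi\|$, simultaneously for all $\xi$.

*Conclusion.* Write $x=\sqrt m\|\xi\|$. By (10), (12) and (13), there are $c_\eta,C_\eta>0$ such that for large $m$, with probability at least $1-\eta$, all $\xi\in b^\perp$ satisfy

$$D\ge c_\eta\,x\min\{x,\sqrt m\},\qquad|\langle w,\xi^t\rangle|\le C_\eta x.$$

By (9), the claim holds with $R=(C_\eta+1)/c_\eta$ once $\sqrt m\ge R$. □

### 2.4. Optimality of the rates

Let $\mathbb P_a$ be the law of the observations for the kernel $a$. The following bounds hold even if $\beta$ is known.

**Theorem 2.** *Let $d,n\ge2$, $1<\alpha\le2$ and $\beta\in[-1,1]$.*

*(a) Let $r_N=N^{-1/\alpha-1/(2d)}$ if $a\in\mathcal G$, and $r_N=N^{-1/\alpha}$ if $a\in\mathcal D$. There is $c>0$ such that, for all large $m$, all unit vectors $q\in a^\perp$ and all estimators $a^*$ with values in $\mathcal S\setminus\{0\}$,*

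$$\max_{a'\in\{a,\,a+cr_Nq\}}\mathbb P_{a'}\Big(\delta(a^*,a')\ge\frac{cr_N}{4\|a\|}\Big)\ge\frac14.$$

*(b) For every $a\in\mathcal S\setminus\{0\}$ there is $c>0$ such that, for all $m$ and all estimators $\sigma^*$,*

$$\max_{a'\in\{a,\,(1+cN^{-1/2})a\}}\mathbb P_{a'}\Big(\big|\sigma^*-\|a'\|_\alpha\big|\ge\frac{c\|a\|_\alpha}{2\sqrt N}\Big)\ge\frac14.$$

*Proof.* In both parts, the two target values are at least twice the stated error apart. It therefore suffices to show that the two laws have total variation distance at most $1/2$ when $c$ is small.

The density $p$ of $W_0$ is smooth and positive. It satisfies the classical tail bounds $|p^{(i)}(x)|\le C(1+|x|)^{-1-\alpha-i}$ for $i\le2$, cf. Zolotarev (1986, Section 2.5). Put $A(x)=C'(1+|x|)^{-3-\alpha}$ with $C'$ so large that $h=(2p(x)/A(x))^{1/2}\le(1+|x|)/2$ and $|p''|\le A(x)$ on $[x-h,x+h]$. Taylor's formula and $p(x\pm h)\ge0$ give $p'(x)^2\le2A(x)p(x)$. Consequently, with $\psi=p'/p$, the centred variables $\psi(W_0)$ and $1+W_0\psi(W_0)$ have finite variance.

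Form the operators $T$ with the full cube $\{1,\dots,m\}^d$, so that $X=T_aW$. For $q\in\mathcal S$ put $a_s=a+sq$, and let $B=B(s)$ be any matrix with $T_{a_s}B=T_q$. For a smooth, compactly supported $H$ with $|H|\le1$, integration by parts gives

$$\frac d{ds}\mathbb EH(T_{a_s}W)=-\mathbb E\Big[H(T_{a_s}W)\Big(\sum_jB_{jj}\big(1+W_j\psi(W_j)\big)+\sum_{i\ne j}B_{ij}\psi(W_i)W_j\Big)\Big].$$

The first sum has $L^1$ norm at most $C(\sum_jB_{jj}^2)^{1/2}$.

The second sum is four times the average, over all subsets $J$ of the index set, of $\sum_{j\notin J}V_jW_j$, where $V_j=\sum_{i\in J}B_{ij}\psi(W_i)$. Condition on $(W_i)_{i\in J}$, and apply strict stability separately to the positive and the negative $V_j$. With Jensen's inequality, this gives

$$\mathbb E\Big|\sum_{j\notin J}V_jW_j\Big|\le C\,\mathbb E\Big(\sum_{j\notin J}|V_j|^\alpha\Big)^{1/\alpha}\le C\Big(\sum_{j\notin J}(\mathbb EV_j^2)^{\alpha/2}\Big)^{1/\alpha}.$$

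Altogether,

$$\Big|\frac d{ds}\mathbb EH(T_{a_s}W)\Big|\le C\Big(\sum_jB_{jj}^2\Big)^{1/2}+C\Big(\sum_j\Big(\sum_{i\ne j}B_{ij}^2\Big)^{\alpha/2}\Big)^{1/\alpha}.\tag{14}$$

For (a), take $B=T_{a_s}^+T_q$ with $s$ small. By Lemma 1(b), its columns have norm at most $C\sqrt m$ if $a\in\mathcal G$, and at most $C$ if $a\in\mathcal D$. In both cases, (14) is at most $C/r_N$. For (b), take $q=a$ and $B=(1+s)^{-1}\mathrm{Id}$, so that (14) is at most $C\sqrt N$. Integrating over $s$ and taking the supremum over $H$ bounds the total variation distance by $Cc$. □

## 3. Practical aspects and open problems

For $\alpha<2$, the shape estimate requires one scan of the data, a check whether $\tilde b$ has a zero, and the convex program (4). It uses neither $\beta$ nor the value of $\alpha$, and it needs no threshold to decide which step heights vanish. The results are asymptotic, and we have not studied finite samples. Symmetrization and the restriction to $I$ discard a fixed share of the data, so the constants are unlikely to be optimal.

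The null set $\mathcal S\setminus(\mathcal G\cup\mathcal D)$ contains natural kernels, such as the constant one, whose zero set has crossings. Theorem 1(a) applies to them, but we do not determine their optimal shape rates.

The proofs use $d\ge2$ to make the pilot accurate enough, and $\alpha>1$ for first moment bounds. They also use constant skewness and a sampling mesh equal to the step width. Removing these restrictions, and finding the limit law of the normalized error in Theorem 1(b), are left open.

## References

Andrews, B., Calder, M., Davis, R.A., 2009. Maximum likelihood estimation for α-stable autoregressive processes. Ann. Statist. 37, 1946–1982.

Bellec, P.C., Shen, Y., 2022. Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning. Proceedings of the 35th Conference on Learning Theory.

Davis, R.A., 1996. Gauss–Newton and M-estimation for ARMA processes with infinite variance. Stochastic Process. Appl. 63, 75–95.

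Davis, R.A., Dunsmuir, W.T.M., 1996. Maximum likelihood estimation for MA(1) processes with a root on or near the unit circle. Econometric Theory 12, 1–29.

Davis, R.A., Mikosch, T., 1998. Gaussian likelihood-based inference for non-invertible MA(1) processes with SαS noise. Stochastic Process. Appl. 77, 99–122.

Davis, R.A., Resnick, S., 1985. Limit theory for moving averages of random variables with regularly varying tail probabilities. Ann. Probab. 13, 179–195.

Davis, R.A., Song, L., 2011. Unit roots in moving averages beyond first order. Ann. Statist. 39, 3062–3091.

Hayes, M.H., McClellan, J.H., 1982. Reducible polynomials in more than one variable. Proc. IEEE 70, 197–198.

Hörmander, L., 1955. On the theory of general partial differential operators. Acta Math. 94, 161–248.

Kampf, J., Shevchenko, G., Spodarev, E., 2021. Nonparametric estimation of the kernel function of symmetric stable moving average random functions. Ann. Inst. Statist. Math. 73, 337–367. arXiv:1706.06289.

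Karcher, W., Spodarev, E., 2011. Kernel function estimation for stable moving average random fields. Preprint, Ulm University.

Knight, K., 1989. Limit theory for autoregressive-parameter estimates in an infinite-variance random walk. Canad. J. Statist. 17, 261–278.

Lane, R.G., Bates, R.H.T., 1987. Automatic multidimensional deconvolution. J. Opt. Soc. Amer. A 4, 180–188.

Meyer, M., Woodroofe, M., 2000. On the degrees of freedom in shape-restricted regression. Ann. Statist. 28, 1083–1104.

Samorodnitsky, G., Taqqu, M.S., 1994. Stable Non-Gaussian Random Processes. Chapman & Hall.

van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press.

Wu, R., 2011. Least absolute deviation estimation for general ARMA time series models with infinite variance. Statist. Sinica 21(2).

Zolotarev, V.M., 1986. One-dimensional Stable Distributions. American Mathematical Society.
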